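# Mean Value Averaging Can Make the Extragradient Method Diverge

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mean extragradient method takes each step from a convex combination of earlier iterates, with weights prescribed by an averaging matrix. We show that it can fail for a monotone problem with a unique solution. For every admissible stepsize and every $\varepsilon\in(0,1)$, we construct a cocoercive operator on $\ell^2$ with a single zero and an averaging matrix with diagonal entries at least $1-\varepsilon$. Along a set of iterations of density one, the residual stays bounded away from zero and no weak cluster point is a solution. The same failure occurs for Mann's mean value iteration of a firmly nonexpansive operator and for a smooth convex–concave saddle problem. In the opposite direction, the residual tends to zero for every averaging matrix if the Lipschitz operator is 3-cyclically monotone, with an explicit rate for convex minimization. It also tends to zero for every monotone Lipschitz operator if the matrix is asymptotically segmenting.

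**Keywords:** averaging matrix; extragradient method; mean value iteration; asymptotic regularity; counterexample; variational inequalities

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $F:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz continuous. We consider the problem of finding $u\in C$ such that
$$\langle F(u),z-u\rangle\ge 0\quad\text{for all } z\in C .$$
Its solution set $\mathrm{VIP}(F,C)$ is assumed to be nonempty. Two standard solvers are the extragradient method of Korpelevich [1] and the subgradient extragradient method of Censor, Gibali and Reich [2].

Mann [3] suggested applying an operator $T$ to a mean of the whole orbit:
$$x_{k+1}=T\bar x_k,\qquad \bar x_k=\sum_{j=1}^k\alpha_{k,j}x_j. \tag{1}$$
Here $[\alpha_{k,j}]$ is an *averaging matrix*: it is nonnegative and lower triangular, its rows sum to one, and its columns tend to zero. Buakird, Nimana and Petrot [4] joined the two ideas in the method Mann-MEM:
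$$\begin{aligned}
y_k&=P_C(\bar x_k-\tau F(\bar x_k)),\qquad x_{k+1}=P_{T_k}(\bar x_k-\tau F(y_k)),\\
T_k&=\{w\in\mathcal H:\langle \bar x_k-\tau F(\bar x_k)-y_k,\,w-y_k\rangle\le0\},
\end{aligned}\tag{2}$$
where $\tau\in(0,1/L)$. They proved weak convergence when the matrix is *M-concentrating*, meaning that every nonnegative sequence with $\varphi_{k+1}\le\sum_j\alpha_{k,j}\varphi_j+\varepsilon_k$, for nonnegative summable $\varepsilon_k$, converges. They also asked for further suitable matrices.

Restrictions of this kind run through the theory of (1). Groetsch [5] and Reich [6] treated segmenting matrices. Concentrating matrices were introduced by Combettes and Pennanen [7] and extended to affine combinations by Combettes and Glaudin [8]. Moving averages for linear maps are studied in [9].

One might expect such restrictions to matter only for selecting a limit among several solutions. Indeed, neither averaging nor an extragradient step moves beyond the previous largest distance to a solution. Moreover, as we shall see, the number of steps in the ancestry of $x_k$ tends to infinity in probability for every averaging matrix. This raises a basic question: *does the residual $r_k=\|\bar x_k-y_k\|$ tend to zero for every averaging matrix, so that the method converges weakly at least when the solution is unique?*

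We answer this question in the negative and locate the failure.

- In $\ell^2$, there are a cocoercive $F$ with a unique zero and a matrix with $\alpha_{k,k}\ge1-\varepsilon$ for which $r_k$ is bounded away from zero on a set of density one (Theorem 1). Even the arithmetic means of the iterates have no solution among their weak cluster points. The example also applies to (1) with $T$ firmly nonexpansive, and it can be transferred to a smooth saddle problem (Corollary 1).
- If $F$ is 3-cyclically monotone, then $r_k\to0$ for every averaging matrix (Theorem 2). Monotonicity is 2-cyclic monotonicity, so the number 3 is optimal. For convex minimization we obtain a rate for each matrix.
- If the matrix is asymptotically segmenting, for instance if $\alpha_{k,k}\to1$, then $r_k\to0$ for every monotone Lipschitz $F$ (Theorem 3). By Theorem 1, "$\alpha_{k,k}\to 1$" cannot be relaxed to "$\alpha_{k,k}\ge1-\varepsilon$".

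The counterexamples of Genel and Lindenstrauss [10], Hundal [11], and Bauschke and Tung [12] concern sequences that converge weakly to a solution but not strongly. That of Chidume and Mutangadura [13] uses a Lipschitz pseudocontraction. In ours, the memoryless iteration converges weakly, and averaging alone destroys this convergence. The main device, a long series of small rotations interrupted by damping, is borrowed from the quantum Zeno switch of Kwiat et al. [14]. Small rotations also drive the example in [11].

## 2. Preliminaries

We refer to [15] for standard facts on monotone operators. Put
$$A=\tau(F+N_C),\qquad J=(\mathrm{Id}+A)^{-1}.$$
Then $A$ is maximally monotone, $A^{-1}(0)=\mathrm{VIP}(F,C)$, and $J$ is firmly nonexpansive. We run (2) without a stopping test.

Let $q\in(0,1)$, $\kappa=1-q^2$ and $\beta=q^2/\kappa$. We say that $z^+$ arises from $z$ by a *$q$-step* if, for some $y$,
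$$z-z^+\in Ay\qquad\text{and}\qquad\|z^+-y\|\le q\|z-y\|.$$
This is the relative error condition of Solodov and Svaiter [16]. The proximal step $z^+=y=Jz$ is an example.

**Lemma 1.** *Each step $\bar x_k\mapsto x_{k+1}$ of (2) is a $\tau L$-step with $y=y_k$. For any $q$-step and any $p,w\in\mathcal H$, put $r=\|z-y\|$ and $s=\|w-Jw\|$. Then*
$$\|z^+-p\|^2+2\langle z-z^+,y-p\rangle+\kappa r^2\le\|z-p\|^2,\tag{3}$$
$$\|z^+-Jw\|^2\le\|z-w\|^2+\min\{r^2,\beta s^2\},\tag{4}$$
$$(1-q)r\le\|z-w\|+s.\tag{5}$$

**Proof.** The vector $n=\bar x_k-\tau F(\bar x_k)-y_k$ belongs to $N_C(y_k)$. We have $x_{k+1}=\bar x_k-\tau F(y_k)-tn$ for some $t\ge0$, so $\bar x_k-x_{k+1}\in Ay_k$. Since $y_k=P_{T_k}(\bar x_k-\tau F(\bar x_k))$, nonexpansiveness of $P_{T_k}$ gives $\|x_{k+1}-y_k\|\le\tau Lr_k$.

Next, use the identity
$$\|c\|^2=\|a\|^2-2\langle a-c,b\rangle+\|c-b\|^2-\|a-b\|^2 .$$
The choice $(a,b,c)=(z-p,y-p,z^+-p)$ gives (3). For $(a,b,c)=(z-w,y-Jw,z^+-Jw)$, monotonicity of $A$ gives
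$$0\le\|z^+-Jw\|^2\le\|z-w\|^2+q^2r^2-(r-s)^2 .$$
This implies (5). It also implies (4), because the maximum of $q^2r^2-(r-s)^2$ over $r$ is $\beta s^2$. $\square$

By (3), for any solution $u$, all $x_k$ and $\bar x_k$ lie in the ball with center $u$ and radius $\|x_1-u\|$. The graph of $A$ is sequentially weakly–strongly closed. Hence, if $r_k\to0$, every weak cluster point of $\{\bar x_k\}$ is a solution, and $\{\bar x_k\}$ converges weakly whenever the solution is unique.

## 3. Divergence of Mann's Type Mean Extragradient Algorithm

Fix $L>0$, $\tau\in(0,1/L)$, $\varepsilon\in(0,1)$ and an integer $K\ge\max\{4,2/(\tau L)\}$. We shall construct a nonexpansive $S:\mathcal H\to\mathcal H$ whose only fixed point is $0$, and take
$$C=\mathcal H,\qquad F=\frac{\mathrm{Id}-S}{\tau K}.\tag{6}$$
This $F$ is $(1/L)$-cocoercive, and $A=(\mathrm{Id}-S)/K$ is $\frac12$-Lipschitz. Thus (2) performs $\frac12$-steps, which is the only property of the steps needed for the estimates below.

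The map $S$ moves signals along a network of wires. A wide pulse is almost fixed by $S$, and the memoryless iteration keeps widening its pulse. Averaging, however, allows a pulse to be halved in width with a very small error. The errors are summable, so arbitrarily late iterates can be turned into one fixed narrow pulse.

### 3.1. Following the orbits of $S$

**Lemma 2.** *Let $S$ be nonexpansive, let $F$ be given by (6), and put $\eta=\|w-Sw\|$.*

*(i) A $\frac12$-step satisfies $\|z^+-w\|\le\|z-w\|+\eta$.*

*(ii) If $z'$ arises from $z$ by $K\mu$ consecutive $\frac12$-steps, then $\|z'-S^\mu w\|\le\|z-w\|+2\sqrt\mu\,\eta$.*

**Proof.** We have $\|J^mw-J^{m+1}w\|\le\|w-Jw\|\le\eta/K$ for all $m$. Thus (4), with $\beta=1/3$, gives (i) and
$$\|z'-J^{K\mu}w\|^2\le\|z-w\|^2+\mu\eta^2/12 .$$
To compare $J$ with $S$, we use a double induction of the type found in [17]. Put $D(m,l)=\|J^mw-S^lw\|^2$. Since $(K+1)J=K\,\mathrm{Id}+SJ$,
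$$D(m,l)\le\tfrac{K}{K+1}D(m-1,l)+\tfrac1{K+1}D(m,l-1).$$
The function $\eta^2[(m/K-l)^2+m/K^2+l]$ satisfies this recursion with equality, and it dominates $D$ when $m=0$ or $l=0$. Hence $D(K\mu,\mu)\le\frac54\mu\eta^2$, and (ii) follows. $\square$

### 3.2. The operator

A *wire* is a finite string of sites whose length is a power of two. Given countably many wires, let $\mathcal H$ be the $\ell^2$ space on all their sites. Let $\mathrm{out}(x)$ be the sequence of *exit values* of $x$, that is, its values at the last sites of the wires.

Let $\Phi$ be a nonexpansive map on such sequences, with $\Phi(0)=0$. Define $Sx$ by shifting the contents of every wire forward by one site and placing $\Phi(\mathrm{out}(x))$ on the first sites. Then $S$ is nonexpansive and $S0=0$.

Let $\mu$ be a power of two. Divide each wire of length at least $\mu$ into consecutive blocks of $\mu$ sites. A *$\mu$-block vector* is constant on these blocks and vanishes on all shorter wires. The following fact is immediate from the definition of $S$.

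**(B)** A $\mu$-block vector $x$ satisfies $\|\mathrm{out}(x)\|\le\|x\|/\sqrt\mu$. Suppose also that $\Phi(\mathrm{out}(x))$ vanishes on the wires shorter than $\mu$. Then $S^\mu x$ is the $\mu$-block vector obtained by advancing each block one place and filling the first blocks with $\Phi(\mathrm{out}(x))$.

We now specify the wires and $\Phi$. Let $j_0\ge4$ be an integer to be chosen later, and put
$$\lambda_j=2^j,\qquad\Lambda_n=2^{\sum_{j=j_0+1}^n(j^2-1)} .$$
The *special* indices are $n_1=j_0+1$ and $n_{i+1}=n_i+\Lambda_{n_i}+3$. The *label stages* of a special index $n$ are $n+2,\dots,n+\Lambda_n+1$. No special index is a label stage.

**The trunk.** Each stage $j\ge j_0$ has a main line $\mathsf M_j$ and a delay wire $\mathsf D_j$, both of length $\lambda_j$. If $j$ is a label stage of $n$, then $\mathsf M_j$ consists of wires of length $\lambda_n$, called *pieces*, placed end to end. Otherwise $\mathsf M_j$ is a single wire.

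The line $\mathsf M_{j_0}$ receives $0$. If $s$ and $t$ arrive at the ends of $\mathsf M_j$ and $\mathsf D_j$, then
$$\mathsf D_j\text{ receives }s/\sqrt2,\qquad\mathsf M_{j+1}\text{ receives }\max\{s/\sqrt2,t\}.$$
We also form the *control* $c_j=\min\{s/\sqrt2,t\}$, which is discarded unless $j$ is special.

**The switches.** For a special $n$, let $\xi$ be the vector of exit values of all pieces in its label stages. Let $\hat\xi$ be the projection of $\xi$ onto the ball of radius $\lambda_n^{-1/2}$ about $0$, and put $\theta=\sqrt{\lambda_n}\,c_n$.

Each coordinate of $(\cos\theta)\hat\xi$ is passed to the next piece. For the last piece of a line, it serves as the value $s$ of that stage. For $1\le i\le\Lambda_n$, the norm of the part of $(\sin\theta)\hat\xi$ belonging to stage $n+1+i$ is sent to the $i$-th leaf of the tree described next.

**The trees.** Each special $n$ has a tree with layers $j=n,n-1,\dots,j_0+1$. Layer $j$ has levels $0,\dots,j^2-1$.

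- A node of positive level has two children on the preceding level of its layer.
- A node of level $0$ in a layer $j<n$ has one child, on the top level of layer $j+1$.
- The nodes of level $0$ in layer $n$ are the leaves.
- The top level of layer $j_0+1$ consists of the root alone.

There are $\Lambda_n$ leaves. A node $\sigma$ of layer $j$ carries a wire $\mathsf U_\sigma$ of length $\lambda_j$ and wires $\mathsf V_\sigma,\mathsf W_\sigma$ of length $\lambda_{j-1}$. Let $Q_j$ be the counterclockwise rotation of $\mathbb R^2$ through $\pi/(2j^2)$, and put
$$(a_\sigma,b_\sigma)=Q_j(\text{exit of }\mathsf U_\sigma,\ \text{exit of }\mathsf V_\sigma).$$
The connections are as follows.

- $\mathsf W_\sigma$ receives $b_\sigma$.
- If $\sigma$ has children $\sigma',\sigma''$, then $\mathsf U_\sigma$ receives $\max\{a_{\sigma'},a_{\sigma''}\}$, and $\mathsf V_\sigma$ receives the larger of the exits of $\mathsf W_{\sigma'}$ and $\mathsf W_{\sigma''}$.
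- If $\sigma$ has level $0$, then $\mathsf V_\sigma$ receives $0$. At a leaf, $\mathsf U_\sigma$ is fed by the switch.
- A node $\sigma$ on a top level produces $(a_\sigma+\text{exit of }\mathsf W_\sigma)/\sqrt2$. Unless $\sigma$ is a root, this value enters the wire $\mathsf U$ of its parent.

Finally, a wire $\mathsf O$ of length $\lambda_{j_0}$ receives the $\ell^2$ norm of the sequence of values produced by all roots. Its exit value is discarded.

**Lemma 3.** *The resulting map $S$ is nonexpansive, and its only fixed point is $0$.*

**Proof.** Apply first the rules at the trees and at the stages that are not label stages. Apply next the switches, and last the rules at the label stages. This expresses $\Phi$ as a finite composition of maps, each of which acts on disjoint groups of coordinates by one of the following operations:

- a linear map of norm at most one;
- a norm, or the projection onto a ball about $0$;
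- the maximum of a pair, or the map $(s,t)\mapsto(\max\{s,t\},\min\{s,t\})$;
- the map $(c_n,\hat\xi)\mapsto((\cos\theta)\hat\xi,(\sin\theta)\hat\xi)$.

All of them fix $0$, and only the last needs checking. The squared distance between two of its values is
$$\|\hat\xi-\hat\xi'\|^2+2(1-\cos(\theta-\theta'))\langle\hat\xi,\hat\xi'\rangle\le\|\hat\xi-\hat\xi'\|^2+(c_n-c_n')^2 .$$
Thus $\Phi$, and hence $S$, is nonexpansive.

If $Sx=x$, then on each wire $x$ is constant and equal to the value received. If $\mathsf M_j$ receives $0$, then $x$ vanishes on $\mathsf M_j$ and $\mathsf D_j$, so $\mathsf M_{j+1}$ receives $0$. Hence $x$ vanishes on the trunk. It then vanishes on each tree, by induction from the leaves, and finally on $\mathsf O$. $\square$

Let $p_j$, $e_\sigma$ and $e$ be the nonnegative unit vectors that are constant on $\mathsf M_j$, $\mathsf U_\sigma$ and $\mathsf O$, respectively, and zero elsewhere. Let $\tilde p_j$ be the unit vector equal to $(2\lambda_j)^{-1/2}$ on $\mathsf D_j$ and on the first half of $\mathsf M_{j+1}$. Then
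$$S^{\lambda_j}p_j=\tilde p_j,\qquad S^{\lambda_j}\tilde p_j=p_{j+1}.\tag{7}$$
To see this, apply (B) repeatedly, with $\mu=\lambda_n$ if $j$ or $j+1$ is a label stage of $n$, and with $\mu=\lambda_j$ otherwise. The values $s$ and $t$ are nonnegative and never both positive, so all controls vanish. Also $\|\xi\|\le\lambda_n^{-1/2}$ by (B). Hence the switches pass all values on unchanged and send nothing to the trees.

**Lemma 4.** *Let $\mu\ge16$. Suppose that $x$ is a $\mu$-block vector with $\|x\|\le2$, or that $x\in\{p_j,\tilde p_j\}$ and $\mu=\lambda_j$. Then there is $w$ such that*
$$\|w\|\le2,\qquad\|x-w\|\le4\mu^{-1/4},\qquad\|w-Sw\|\le4\mu^{-3/4}.$$

**Proof.** In both cases the support of $x$ is a union of strings of $\mu$ sites on which $x$ is constant. Obtain $w$ by multiplying the $i$-th site of each string by
$$\chi(i)=\min\{1,\ i/\sqrt\mu,\ (\mu-i)/\sqrt\mu\}.$$
Note that $\chi(0)=\chi(\mu)=0$.

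We claim that $Sw$ is obtained in the same way from $\chi(i-1)$. In the first case this holds because all exit values of $w$ vanish. In the second case, nonzero exit values occur only between pieces inside a string. They pass unchanged, because all controls vanish and $0\le w\le x$ gives $\|\xi\|\le\lambda_n^{-1/2}$.

At most $3\sqrt\mu$ indices $i\in\{1,\dots,\mu\}$ have $\chi(i)<1$, and $\sum_i|\chi(i)-\chi(i-1)|^2\le2/\sqrt\mu$. Therefore $\|x-w\|^2\le3\mu^{-1/2}\|x\|^2$ and $\|w-Sw\|^2\le2\mu^{-3/2}\|x\|^2$. $\square$

### 3.3. Narrowing a pulse by averaging

Fix a special $n$. A *remainder of age $t$* is a nonnegative vector of norm at most one that is supported on $\mathsf D_n$, the stages $n+1,\dots,n+\Lambda_n+1$, and the first $t$ sites of $\mathsf M_{n+\Lambda_n+2}$. The remainders of a given age form a convex set.

Let $t<\lambda_{n+\Lambda_n+2}$. At every special stage a remainder $\rho$ has $s=0$ and a nonnegative value on the delay wire, so all controls vanish. Consequently $S\rho$ is a remainder of age $t+1$, and
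$$S(x+\rho)=Sx+S\rho\quad\text{for every }x\text{ supported on the trees and }\mathsf O.\tag{8}$$
By (B), $S^\mu$ also preserves the $\mu$-block property of remainders when $\mu\le\lambda_n$. All ages used below are at most
$$\lambda_n+\sum_{j\le n}j^2\lambda_j\le(2n^2+1)\lambda_n<\lambda_{n+\Lambda_n+2},$$
where we used $\Lambda_n\ge n^2$. So these observations always apply.

Put $\gamma=\frac12\sin\frac1{4\sqrt2}$, and note that $0.08<\gamma<0.09$.

**Lemma 5.** *If $\sigma$ is the $i$-th leaf, then*
$$S^{\lambda_n}\big(\tfrac14p_n+\tfrac14\tilde p_n+\tfrac12p_{n+1+i}\big)=\gamma e_\sigma+\rho,$$
*where $\rho$ is a $\lambda_n$-block remainder of age $\lambda_n$.*

**Proof.** The argument is a $\lambda_n$-block vector of norm at most one. At stage $n$ it has $s/\sqrt2=t=\frac14(2\lambda_n)^{-1/2}$, so $\theta=1/(4\sqrt2)$. The vector $\xi$ is supported on stage $n+1+i$ and has norm $\frac12\lambda_n^{-1/2}$. Thus $\mathsf U_\sigma$ receives $\gamma\lambda_n^{-1/2}$, and the other leaves receive $0$. Now apply (B). $\square$

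Next fix a layer $j$ and write
$$\mu=\lambda_{j-1},\qquad Q=Q_j,\qquad h=\gamma\lambda_j^{-1/2},\qquad\Gamma=\mathrm{diag}(1,\tfrac12).$$
For $f,g\in\mathbb R^2$, let $[\sigma;f,g]$ be the $\mu$-block vector with

- value $f_1$ on the exit half of $\mathsf U_\sigma$ and $g_1$ on its entry half;
- value $f_2$ on $\mathsf V_\sigma$;
- value $g_2$ on the wires $\mathsf W$ of both children of $\sigma$.

At level $0$ we use this notation only with $f_2=g_2=0$. For a node $\sigma$ of level $t$, define
$$z_\sigma=\big[\sigma;\ Q^t(h,0),\ (\Gamma Q)^t(h,0)\big].$$
In particular, $z_\sigma=\gamma e_\sigma$ at level $0$.

**Lemma 6.** *(i) If $\sigma$ has children $\sigma',\sigma''$, then*
$$z_\sigma=\tfrac12S^{2\mu}z_{\sigma'}+\tfrac12S^{2\mu}z_{\sigma''}.$$
*(ii) If $\sigma$ is on the top level and has parent $\sigma^+$, then*
$$\|S^{2\mu}z_\sigma-\gamma e_{\sigma^+}\|\le j^{-2}.$$
*For the root, the same holds with $e$ in place of $e_{\sigma^+}$.*

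*Moreover, $z_\sigma$ and $S^\mu z_\sigma$ are $\mu$-block vectors of norm at most $\gamma$.*

**Proof.** Let $\vartheta=\pi/(2j^2)$ and write $(\Gamma Q)^t(1,0)=(a_t,b_t)$. Then
$$a_{t+1}=a_t\cos\vartheta-b_t\sin\vartheta,\qquad 2b_{t+1}=a_t\sin\vartheta+b_t\cos\vartheta .$$
Since $\frac32j^2\vartheta^2\le4/j^2<1$, induction gives
$$1-\tfrac32t\vartheta^2\le a_t\le1,\qquad0\le b_t\le\vartheta\qquad(0\le t\le j^2).\tag{9}$$
Also $Q^t(1,0)=(\cos t\vartheta,\sin t\vartheta)$. So all values that occur below are nonnegative.

Write $z_\sigma=[\sigma;f,g]$, and suppose that $\sigma$ lies below the top level. Apply (B) twice. During the first $\mu$ steps, $\mathsf U_{\sigma^+}$ receives $(Qf)_1$, $\mathsf W_\sigma$ receives $(Qf)_2$, and $\mathsf V_\sigma$ receives $g_2$. During the next $\mu$ steps, $\mathsf U_{\sigma^+}$ receives $(Qg)_1$, $\mathsf V_{\sigma^+}$ receives $(Qf)_2$, and $\mathsf W_\sigma$ receives $(Qg)_2$. All other wires receive $0$.

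The results for two siblings therefore agree, except that $(Qg)_2$ lies on different wires. Their midpoint is $[\sigma^+;Qf,\Gamma Qg]$, which proves (i). The block property follows from (B), and the norm bound follows by induction from (i).

On the top level, $Qf=(0,h)$ and $Qg=h(a_{j^2},2b_{j^2})$. During the first $\mu$ steps, the node produces $0$ and $\mathsf W_\sigma$ fills with $h$. During the next $\mu$ steps, it produces $h(1+a_{j^2})/\sqrt2$ and $\mathsf W_\sigma$ fills with $2hb_{j^2}$. The target vector has height $\sqrt2h$ on $\mu$ sites. By (9), the distance to it is at most
$$h\sqrt\mu\Big(\frac{1-a_{j^2}}{\sqrt2}+2b_{j^2}\Big)\le\frac\gamma{\sqrt2}\cdot\frac{2\sqrt2+\pi}{j^2}\le\frac1{j^2}.\qquad\square$$

Thus the front half of the pulse is rotated into the second channel, while averaging holds the back half in the first. The front half is then delayed and laid on top of the back half.

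### 3.4. The averaging matrix

Take $x_1=p_{j_0}$, so that all iterates have norm at most one. We build the matrix from groups of consecutive rows.

Let $(x,\mu)$ be as in Lemma 4. Let $a$, the *anchor*, be a prescribed convex combination of at most three iterates already computed. A *move* with data $(a,x,\mu)$ has two phases:

1. $\nu$ rows with $\bar x_k=(1-\varepsilon)x_k+\varepsilon a$, where $\nu$ is the least integer such that $(1-\varepsilon)^\nu\le\mu^{-1/4}$;
2. $K\mu$ rows with $\bar x_k=x_k$.

The *result* of the move is the iterate produced by its last row. Put $c=23/\varepsilon$.

**Lemma 7.** *After $\nu$ or more rows of the first kind, the current iterate is within $\|a-x\|+c\mu^{-1/4}$ of $x$. The result of the move is within the same distance of $S^\mu x$.*

**Proof.** Take $w$ from Lemma 4. In the first phase, Lemma 2(i) gives
$$\|x_{k+1}-w\|\le(1-\varepsilon)\|x_k-w\|+\varepsilon\|a-w\|+4\mu^{-3/4}.$$
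Initially $\|x_k-w\|\le3$. Hence, after at least $\nu$ rows,
$$\|x_k-w\|\le\|a-x\|+(7+4/\varepsilon)\mu^{-1/4}.$$
By Lemma 2(ii), the second phase adds at most $8\mu^{-1/4}$. Replacing $w$ by $x$, or $S^\mu w$ by $S^\mu x$, adds at most $4\mu^{-1/4}$. $\square$

**Theorem 1.** *Let $L>0$, $\tau\in(0,1/L)$ and $\varepsilon\in(0,1)$. There exist*

- *a $(1/L)$-cocoercive operator $F$ on $\mathcal H=\ell^2$ whose only zero is $0$, and unit vectors $x_1,e$;*
- *an averaging matrix with $\alpha_{k,k}\ge1-\varepsilon$ for all $k$, with at most four nonzero entries in each row and finitely many in each column;*
- *a number $c_0>0$ and a set $\mathcal K\subset\mathbb N$ of density one,*

*such that Mann-MEM with $C=\mathcal H$ satisfies*
$$\|F(\bar x_k)\|\ge c_0\quad\text{and}\quad\langle\bar x_k,e\rangle\ge0.07\qquad(k\in\mathcal K),\tag{10}$$
*while $\langle\bar x_k,e\rangle\le0.01$ for infinitely many $k$.*

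*In particular, $\{\bar x_k\}$ does not converge weakly. No weak cluster point of $\{\bar x_k\}_{k\in\mathcal K}$, or of the arithmetic means $\frac1k\sum_{j\le k}\bar x_j$, is a solution. The same assertions hold for iteration (1) with the firmly nonexpansive operator $T=(\mathrm{Id}+\tau F)^{-1}$.*

**Proof.** Choose $j_0$ so large that
$$\delta:=6c\sum_{j\ge j_0}(j+1)^22^{-j/4}+\sum_{j>j_0}j^{-2}\le0.01,$$
and let $F$ be given by (6). Treat the special indices $n$ in increasing order. For each of them, perform the following finitely many moves.

*The trunk.* Following (7), make moves with $x=p_j$ and $x=\tilde p_j$, both with $\mu=\lambda_j$. The anchor is the result of the preceding trunk move, and it is $x_1$ for the very first one. Continue until $p_j$ and $\tilde p_j$ have been approximated for all $j\le n+\Lambda_n+1$.

*The leaves.* For the $i$-th leaf, make a move with $x=\frac14p_n+\frac14\tilde p_n+\frac12p_{n+1+i}$ and $\mu=\lambda_n$. The anchor is the same combination of the three trunk approximations. By Lemmas 5 and 7, the result approximates $z_\sigma+\rho_\sigma$, where $\rho_\sigma$ is a remainder.

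*The tree.* Work upward from the leaves. At a node $\sigma$ of layer $j$, put $\mu=\lambda_{j-1}$. We have an anchor approximating $z_\sigma+\rho_\sigma$, where $\rho_\sigma$ is a $\mu$-block remainder. Make one move with $x=z_\sigma+\rho_\sigma$. Make a second move, anchored at the result of the first, with $x=S^\mu(z_\sigma+\rho_\sigma)$. Both vectors are $\mu$-block vectors of norm at most $2$. By (8), the final result approximates $S^{2\mu}z_\sigma+S^{2\mu}\rho_\sigma$.

For a parent with two children, use the midpoint of their results as the anchor, and let its remainder be the midpoint of their evolved remainders. Lemma 6(i) shows that this anchor has the required form, with error at most the larger of the two previous errors. For a parent with one child, use the child's result and remainder. By Lemma 6(ii), this costs an additional error of at most $j^{-2}$.

At the root we obtain an iterate $x_{k_n}$ approximating
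$$u_n=\gamma e+\rho_n,$$
where $\rho_n$ is a $\lambda_{j_0}$-block remainder. Adding the errors of Lemmas 6 and 7 along a path from $x_1$ to the root gives
$$\|x_{k_n}-u_n\|\le c\Big(2\sum_{j\ge j_0}\lambda_j^{-1/4}+\lambda_n^{-1/4}+2\sum_{j>j_0}j^2\lambda_{j-1}^{-1/4}\Big)+\sum_{j>j_0}j^{-2}\le\delta-c\lambda_{j_0}^{-1/4}.$$

*Pauses.* Once the first root has been reached, insert a *pause* before every further move. A pause consists of rows $\bar x_k=(1-\varepsilon)x_k+\varepsilon x_{k_n}$, where $x_{k_n}$ is the latest root iterate. Lemma 7 holds whatever the current iterate is when a move begins, so pauses do not affect the preceding estimates.

Let $\mathcal K$ consist of the rows of the pauses, omitting the first $\nu$ rows of each, where $\nu$ corresponds to $\mu=\lambda_{j_0}$. Lemma 7 with $x=u_n$ shows that
$$\|\bar x_k-u_n\|\le\delta\qquad(k\in\mathcal K),\tag{11}$$
where $n$ is the index of the latest root. The number $B_i$ of rows outside $\mathcal K$ up to the end of pause $i+1$ does not depend on how long the pauses are prolonged. Give pause $i$ at least $iB_i$ rows in $\mathcal K$. Then $\mathcal K$ has density one.

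Every iterate occurs in the anchors of only finitely many moves and pauses. Hence the matrix is averaging and has all the stated properties.

*Conclusion.* Since $\langle u_n,e\rangle=\gamma>0.08$, estimate (11) gives the second inequality in (10). Put $\lambda=\lambda_{j_0}$. The vector $u_n$ vanishes on all trees, so $S^\lambda u_n$ vanishes on $\mathsf O$ by (B). Thus $\langle S^\lambda\bar x_k,e\rangle\le\delta$ for $k\in\mathcal K$, and
$$\lambda\|\bar x_k-S\bar x_k\|\ge\|\bar x_k-S^\lambda\bar x_k\|\ge\langle\bar x_k-S^\lambda\bar x_k,e\rangle\ge0.06 .$$
This proves (10) with $c_0=0.06/(\tau K\lambda)$.

In the first row of the second phase of a trunk move, $\bar x_k$ is within $\delta$ of some $p_j$ or $\tilde p_j$. Hence $\langle\bar x_k,e\rangle\le0.01$ infinitely often. The assertions about cluster points follow from (10), boundedness, and the density of $\mathcal K$. Finally, we used only that the steps are $\frac12$-steps, so the proof applies equally to $x_{k+1}=J\bar x_k$. $\square$

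**Remark 1.** The stopping test $y_k=\bar x_k$ of [4] is never met in this example. Each step of (2) multiplies the coordinate at the first site of $\mathsf M_{j_0}$ by $1-1/K+1/K^2$. That coordinate therefore stays positive, so $\bar x_k\ne0$. For the proximal version, the residual satisfies $\|\bar x_k-T\bar x_k\|\ge\frac23\tau c_0$ on $\mathcal K$, because $\tau F$ is $\frac12$-Lipschitz.

The next corollary uses Fitzpatrick's function [18] to represent $F$ by a saddle function, an idea due to Krauss [19].

**Corollary 1.** *With the same $L$, $\tau$ and matrix, there is a convex–concave function on $\ell^2\times\ell^2$ that has an $L$-Lipschitz gradient and a saddle point, and for which unconstrained Mann-MEM fails from some starting point. Along $\mathcal K$, the gradient norm is bounded away from zero and no weak cluster point is a saddle point.*

**Proof.** The map $G=(\mathrm{Id}-S)/2$ is firmly nonexpansive, so $M=\{(x-Gx,Gx):x\in\mathcal H\}$ is a monotone set. Put
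$$\phi(a,b)=\sup_{(a',b')\in M}\big(\langle a,b'\rangle+\langle a',b\rangle-\langle a',b'\rangle\big).$$
For $(a,b)\in M$, the supremum is attained at $(a,b)$. Thus $\phi$ is proper, convex and lower semicontinuous, and $(b,a)\in\partial\phi(a,b)$. It follows that $\mathrm{prox}_\phi(x,x)=(x-Gx,Gx)$. Define
$$\Psi(x,y)=\min_{a,b}\Big\{\phi(a,b)+\tfrac12\|x-a\|^2+\tfrac12\|y-b\|^2\Big\}-\tfrac12\|y\|^2 .$$
This function is convex in $x$ and concave in $y$. With $(a,b)=\mathrm{prox}_\phi(x,y)$, we have
$$(\nabla_x\Psi,-\nabla_y\Psi)(x,y)=(x-a,b).$$
This operator is nonexpansive because $\mathrm{prox}_\phi$ is firmly nonexpansive. At $(x,x)$ it equals $(Gx,Gx)$. Hence $(0,0)$ is a saddle point of $\frac2{\tau K}\Psi$, and Mann-MEM for this function, started at $(x_1,x_1)$, generates $(x_k,x_k)$ with $x_k$ as in Theorem 1. $\square$

## 4. Convergence Results

We return to a general problem and put $q=\tau L$. Fix $u\in\mathrm{VIP}(F,C)$, and let $R=\|x_1-u\|$.

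As in the probabilistic analysis of Krasnosel'skiĭ–Mann iterations in [20], we read the weights as transition probabilities. Fix $k$ and let $I_0=k$. Given $I_t=i\ge1$, let $I_{t+1}=j-1$ with probability $\alpha_{i,j}$. The state $0$ is absorbing. The hitting time $N_k\in\{1,\dots,k\}$ of $0$ counts the steps in a random ancestry of $x_{k+1}$.

With $N_0=0$, we have
$$\mathbb P(N_k\le t)=\sum_{j=1}^k\alpha_{k,j}\,\mathbb P(N_{j-1}\le t-1).$$
The columns of the matrix tend to zero, so induction on $t$ gives
$$\lim_{k\to\infty}\mathbb P(N_k\le t)=0\qquad\text{for every }t.\tag{12}$$
Put $X_t=x_{I_t+1}$ and
$$(Y_t,V_t,\varrho_t)=\begin{cases}(y_{I_t},\ \bar x_{I_t}-x_{I_t+1},\ r_{I_t}),&t<N_k,\\(u,0,0),&t\ge N_k.\end{cases}$$
Then $V_t\in AY_t$ for all $t$.

**Lemma 8.** *For $t\ge1$ and any random vector $\zeta$ determined by $I_0,\dots,I_t$,*
$$\sum_{s<t}\mathbb E\big[2\langle V_s,Y_s-\zeta\rangle+\kappa\varrho_s^2\big]\le\mathbb E\|X_t-\zeta\|^2 .\tag{13}$$

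**Proof.** Let $\mathbb E_s$ denote conditional expectation given $I_0,\dots,I_s$, and put $\zeta_s=\mathbb E_s\zeta$. We have $\mathbb E_sX_{s+1}=X_s+V_s$. By (3) and Jensen's inequality,
$$\|X_s-\zeta_s\|^2+2\langle V_s,Y_s-\zeta_s\rangle+\kappa\varrho_s^2\le\|\mathbb E_sX_{s+1}-\zeta_s\|^2\le\mathbb E_s\|X_{s+1}-\zeta_{s+1}\|^2 .$$
This also holds after absorption. Take expectations, sum over $s$, and use $\mathbb E\langle V_s,\zeta_s\rangle=\mathbb E\langle V_s,\zeta\rangle$. $\square$

The choices $\zeta=u$ and $\zeta=Y_t$ give, respectively,
$$\sum_{s\ge0}\mathbb E\big[2\langle V_s,Y_s-u\rangle+\kappa\varrho_s^2\big]\le R^2,\tag{14}$$
$$\sum_{s<t}\mathbb E\big[2\langle V_s,Y_s-Y_t\rangle+\kappa\varrho_s^2\big]\le q^2\,\mathbb E\varrho_t^2+R^2\,\mathbb P(N_k\le t).\tag{15}$$
Using an earlier iterate as the comparison point adapts the last-iterate argument of Shamir and Zhang [21].

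Recall that $F$ is *3-cyclically monotone* if, for all $a,b,c\in\mathcal H$,
$$\langle F(a),a-b\rangle+\langle F(b),b-c\rangle+\langle F(c),c-a\rangle\ge0 .$$

**Theorem 2.** *Let $F$ be $L$-Lipschitz, let $\mathrm{VIP}(F,C)\neq\emptyset$ and $\tau\in(0,1/L)$, and let the averaging matrix be arbitrary.*

*(i) If $F$ is 3-cyclically monotone, then $r_k\to0$.*

*(ii) If $F=\nabla f$ for a convex function $f$, then for all $k\ge1$,*
$$2\tau\big(f(y_k)-\min_Cf\big)+\kappa r_k^2\le\frac{R^2}\kappa\,\mathbb E\frac1{N_k},$$
*and the right-hand side tends to zero.*

**Proof.** (i) The operator $A$ is also 3-cyclically monotone, because each normal cone term in the cyclic sum is nonnegative. Applying this to $(Y_s,V_s)$, $(Y_t,V_t)$ and $(u,0)$ gives
$$\langle V_s,Y_s-Y_t\rangle\ge-\langle V_t,Y_t-u\rangle .$$
Let $b_t\ge0$ be the $t$-th term of (14). Then (15) yields
$$\kappa r_k^2\le(t+\beta)b_t+R^2\,\mathbb P(N_k\le t).$$
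Divide by $t+\beta$, sum over $1\le t\le m$, and use (14):
$$\kappa r_k^2\le R^2\,\mathbb P(N_k\le m)+R^2\Big(\sum_{t=1}^m\frac1{t+\beta}\Big)^{-1}.$$
Let $k\to\infty$, using (12), and then let $m\to\infty$.

(ii) Put $g=\tau(f-\min_Cf)$, and now let
$$b_t=\mathbb E[2g(Y_t)+\kappa\varrho_t^2],\qquad B_t=\sum_{s<t}b_s .$$
Convexity gives $\langle V_s,Y_s-Y_t\rangle\ge g(Y_s)-g(Y_t)$. Hence (15) implies $B_t\le(t+\beta)b_t+R^2\,\mathbb P(N_k\le t)$, that is,
$$\frac{B_t}{t+\beta}-\frac{B_{t+1}}{t+1+\beta}\le\frac{R^2\,\mathbb P(N_k\le t)}{(t+\beta)(t+1+\beta)} .$$
Since $B_t$ is eventually constant, summation over $t\ge1$ gives
$$b_0\le(1+\beta)R^2\,\mathbb E\frac1{N_k+\beta}.$$
Finally, $1+\beta=1/\kappa$, and $\mathbb E[1/N_k]\to0$ by (12). $\square$

**Example 1.** The experiments in [4] use $\alpha_{k,1}=(1-\alpha)^{k-1}$ and $\alpha_{k,j}=\alpha(1-\alpha)^{k-j}$ for $2\le j\le k$. Here $N_k-1$ is binomial with parameters $k-1$ and $\alpha$, so $\mathbb E[1/N_k]\le1/(\alpha k)$. For convex minimization, Theorem 2(ii) gives
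$$f(y_k)-\min_Cf\le\frac{R^2}{2\tau\kappa\alpha k}.$$

We next restrict the matrix instead of the operator. As in [4,7], put
$$\alpha'_{k,j}=\alpha_{k+1,j}-(1-\alpha_{k+1,k+1})\alpha_{k,j}\qquad(j\le k).$$
Call the matrix *asymptotically segmenting* if
$$\sum_{j\le k}|\alpha'_{k,j}|=o(\alpha_{k+1,k+1}).\tag{16}$$
This class contains all segmenting matrices and all generalized segmenting matrices with $\liminf_k\alpha_{k,k}>0$. The left side of (16) is at most $2(1-\alpha_{k+1,k+1})$, so the class also contains all matrices with $\alpha_{k,k}\to1$. The same bound and Theorem 1 show that, in the next theorem, the little-$o$ cannot be replaced by any fixed positive factor.

**Theorem 3.** *Let $F$ be monotone and $L$-Lipschitz, let $\mathrm{VIP}(F,C)\neq\emptyset$, and let $\tau\in(0,1/L)$. If the averaging matrix satisfies (16), then $r_k\to0$.*

**Proof.** Put $a_l=\alpha_{l+1,l+1}$. Since $\sum_{j\le l}\alpha'_{l,j}=0$,
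$$\bar x_{l+1}=(1-a_l)\bar x_l+a_lx_{l+1}+d_l,\qquad\|d_l\|\le R\sum_{j\le l}|\alpha'_{l,j}|=o(a_l).$$
We have $\sum_la_l=\infty$. Otherwise the rows of the matrix would converge in $\ell^1$, which is impossible because they sum to one and the columns tend to zero.

Fix an integer $n\ge2$. For large $k$ and $1\le i\le n+1$, let $k_i$ be the largest index with $\sum_{l=k_i}^{k-1}a_l\ge n^i$. This sum is less than $n^i+1$. As $k\to\infty$, we have $k_{n+1}\to\infty$, and therefore
$$\Delta:=\sum_{l=k_{n+1}}^{k-1}\|d_l\|\to0 .$$
By (3) and convexity,
$$\|\bar x_{l+1}-u\|^2\le\|\bar x_l-u\|^2-\kappa a_lr_l^2+2R\|d_l\| .$$
Hence some $i\in\{1,\dots,n\}$ satisfies
$$\sum_{l=k_{i+1}}^{k_i-1}a_lr_l^2\le\frac{R^2+2R\Delta}{\kappa n}.$$

Start a comparison sequence at $w_{k_{i+1}}=\bar x_{k_{i+1}}$, and put $w_{l+1}=(1-a_l)w_l+a_lJw_l$. Since $J$ is firmly nonexpansive, $\|w_l-u\|\le R$, the numbers $s_l=\|w_l-Jw_l\|$ are nonincreasing, and $\sum_la_ls_l^2\le R^2$. Moreover,
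$$\sum_{l=k_{i+1}}^{k_i-1}a_l\ge n^{i+1}-n^i-1\ge n^{i+1}/4 .$$
Thus $s_l^2\le4R^2/n^{i+1}$ for $l\ge k_i$.

By (4) and convexity,
$$\|\bar x_{l+1}-w_{l+1}\|^2\le\|\bar x_l-w_l\|^2+a_l\min\{r_l^2,\beta s_l^2\}+4R\|d_l\| .$$
Use the first term of the minimum for $l<k_i$ and the second for $l\ge k_i$. This gives
$$\|\bar x_k-w_k\|^2\le\frac{R^2+2R\Delta}{\kappa n}+\frac{8\beta R^2}n+4R\Delta .$$
Now (5) yields
$$(1-q)\limsup_{k\to\infty}r_k\le R\sqrt{\frac{1/\kappa+8\beta}{n}}+\frac{2R}n .$$
Let $n\to\infty$. $\square$

Finally, we record what remains true with no restriction on either the matrix or the monotone operator. Part (ii) is a version of the ergodic estimate of Nemirovski [22], with weights adapted to the matrix. Put $\nu_1=0$, $m_1=0$, and
$$\nu_{k+1}=1+\sum_{j\le k}\alpha_{k,j}\nu_j,\qquad m_{k+1}=y_k+\sum_{j\le k}\alpha_{k,j}m_j,\qquad\hat y_k=\frac{m_{k+1}}{\nu_{k+1}} .$$

**Proposition 1.** *Let $F$ be monotone and $L$-Lipschitz, let $\mathrm{VIP}(F,C)\neq\emptyset$ and $\tau\in(0,1/L)$, and let the averaging matrix be arbitrary. Then:*

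*(i) $\liminf_kr_k=0$, and $r_k\to0$ if $\dim\mathcal H<\infty$.*

*(ii) $\nu_k\to\infty$, and for all $p\in C$,*
$$\langle F(p),\hat y_k-p\rangle\le\frac{\|x_1-p\|^2}{2\tau\nu_{k+1}}.$$
*Every weak cluster point of the bounded sequence $\{\hat y_k\}$ is a solution.*

**Proof.** (i) If $r_j\ge c>0$ for all $j>j_1$, then (14) gives $\kappa c^2(\mathbb EN_k-j_1)\le R^2$. This contradicts (12).

Now let $\dim\mathcal H<\infty$, and let $D_k$ be the squared distance from $x_k$ to $\mathrm{VIP}(F,C)$. By (3) and convexity,
$$D_{k+1}+\kappa r_k^2\le\sum_j\alpha_{k,j}D_j .$$
Along a subsequence on which $D_{k+1}\to\limsup_jD_j$, this forces $r_k\to0$. A further subsequence of $x_{k+1}$ converges to a solution. Hence $D_k\to0$, and then $r_k\to0$.

(ii) Conditioning on $I_1$ shows that $\nu_{k+1}=\mathbb EN_k$ and $m_{k+1}=\mathbb E\sum_{s<N_k}Y_s$. Thus $\nu_k\to\infty$, and $\hat y_k$ is a convex combination of the points $y_j\in C$, which are bounded by (3). For $s<N_k$, monotonicity gives
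$$\langle V_s,Y_s-p\rangle\ge\tau\langle F(p),Y_s-p\rangle .$$
Apply (13) with $t=k$ and $\zeta=p$ to obtain the estimate. Minty's lemma gives the last assertion. $\square$

## 5. Some Concluding Remarks

Mann's mean value process can fail for a firmly nonexpansive operator with a unique fixed point, and Mann-MEM can fail for a smooth saddle problem. Some hypothesis on the matrix is therefore needed in [4,7,8] even to obtain approximate solutions. For convex minimization, approximate solutions are obtained with every averaging matrix. We close with three comments on the scope of these results.

(i) By Proposition 1, the example must be infinite-dimensional, and the set $\mathcal K$ cannot contain all large indices. The reweighted output $\hat y_k$ repairs the method whenever the solution is unique.

(ii) Theorems 2 and 3 show that the residual vanishes and that all weak cluster points are solutions. They give weak convergence of the whole sequence when the solution is unique. We do not claim this when there are several solutions.

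(iii) The matrix of Theorem 1 uses iterates from arbitrarily far back. We have not determined whether $r_k\to0$ for all monotone Lipschitz problems and all averaging matrices of bounded bandwidth.
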